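# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF MODIFIED LEVENBERG-MARQUARDT METHODS FOR NONSMOOTH EQUATIONS WITH A SMOOTH MERIT FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short, self-contained proof of a theorem of Du and Gao on an inexact modified Levenberg-Marquardt method for locally Lipschitzian equations: if the merit function is continuously differentiable and the regularization terms are bounded, then every accumulation point of the iterates is stationary. The proof chooses one stepsize at the accumulation point and carries it to one nearby iterate by continuity. It uses neither the mean value theorem nor a general convergence theorem for descent methods. Under the same bound, the argument also covers their second method, for continuously differentiable monotone complementarity problems. Two examples show that the bound and the smoothness of the merit function cannot simply be omitted.

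*Keywords:* nonsmooth equations, modified Levenberg-Marquardt method, global convergence, Armijo rule, nonlinear complementarity problem

*MSC 2010:* 65H10, 90C30

## 1. Introduction

Many problems of optimization and equilibrium can be written as a system of nonsmooth equations

$$H(x)=0, \tag{1.1}$$

where $H\colon\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian. A basic example is the nonlinear complementarity problem (NCP), in which a continuously differentiable map $f\colon\mathbb R^n\to\mathbb R^n$ is given and one seeks $x$ with

$$x\geqslant0,\quad f(x)\geqslant0,\quad x^\top f(x)=0. \tag{1.2}$$

Fischer's function [6]

$$\varphi(a,b)=\sqrt{a^2+b^2}-a-b$$

vanishes exactly when $a\geqslant0$, $b\geqslant0$ and $ab=0$. Hence (1.2) is the system (1.1) with

$$H_i(x)=\varphi(x_i,f_i(x)),\quad i=1,\dots,n. \tag{1.3}$$

Although this $H$ is in general nonsmooth, its merit function

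$$\Psi(x)=\tfrac12\|H(x)\|^2$$

is continuously differentiable.

Facchinei and Kanzow [5] solved the system given by (1.3) by an inexact Levenberg-Marquardt method with an Armijo line search on $\Psi$. Du and Gao [4] studied a variant for (1.1) with a diagonal regularization term. Their main result [4, Theorem 3.1] says that, if these terms are bounded, every accumulation point of the iterates is a stationary point of $\Psi$. Continuous differentiability of $\Psi$ is implicit there, since both the method and the proof work with $\nabla\Psi$. Following [5], they verify that the directions are uniformly gradient related and leave the analysis of the line search to Bertsekas [2].

The standard form of that analysis [3, Proposition 1.2.1] shows that the stepsizes would tend to zero along a subsequence with a nonstationary limit. It then applies the mean value theorem to the last rejected trial steps and passes to the limit. This argument is written out for a nonmonotone Levenberg-Marquardt method in [8, Theorem 10]. A second approach rests on the principle of Zangwill [13] and Polak [11] that a descent method cannot accumulate at a point near which it achieves a uniform decrease. For the Armijo rule, the uniform decrease is usually derived from the mean value theorem and the local uniform continuity of the gradient, see [12, Section 1.3]. A more recent abstract criterion [10, Theorem 3.4] takes as hypotheses a summability condition and the existence of a subsequence of directions tending to zero, so these must first be proved.

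In this paper we keep the principle of Zangwill and Polak, but we pass to the limit before examining the line search. At a nonstationary accumulation point the limiting direction is a descent direction, so one trial stepsize passes the Armijo test there strictly. By continuity the same stepsize passes the test at a nearby iterate, and the next value of $\Psi$ falls below the limiting value, which is impossible. The behaviour of the stepsizes, the rejected steps and the remainder estimates thus drop out. The theorem is due to Du and Gao, and perturbing a strict inequality is a standard device. Our contribution is the reduction of the whole proof to this device.

Section 2 collects the elementary facts about $H$ and $\Psi$ that we need. Section 3 states the two methods of [4] and proves their convergence. Section 4 tests the hypotheses on two examples.

## 2. Preliminaries

We use the Euclidean norm and the induced matrix norm. Let $H$ be locally Lipschitzian and let $D_H$ be the set of points at which it is differentiable. The B-differential of $H$ at $x$ is

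$$\partial_BH(x)=\{V\colon\ H'(y_j)\to V\text{ for some sequence }y_j\to x,\ y_j\in D_H\}.$$

It is nonempty by Rademacher's theorem. The following two propositions are well known, see [5], [7]. Only the first is used in the main theorem.

**Proposition 2.1.** *Let $H$ be locally Lipschitzian. Then $\partial_BH$ is locally bounded. If $\Psi$ is continuously differentiable near $x$, then $\nabla\Psi(x)=V^\top H(x)$ for every $V\in\partial_BH(x)$.*

Proof. If $L$ is a Lipschitz constant of $H$ on an open set $U$, then $\|H'(y)\|\leqslant L$ and $\nabla\Psi(y)=H'(y)^\top H(y)$ for all $y\in U\cap D_H$. Both assertions follow by taking limits. □

For the NCP put $\psi=\frac12\varphi^2$, and let $u(x)$ and $v(x)$ be the vectors with components

$$u_i(x)=\nabla_a\psi(x_i,f_i(x)),\qquad v_i(x)=\nabla_b\psi(x_i,f_i(x)).$$

**Proposition 2.2.** *Let $f$ be continuously differentiable and let $H$ be given by* (1.3). *Then $H$ is locally Lipschitzian, $u$ and $v$ are continuous, and $\Psi$ is continuously differentiable with $\nabla\Psi(x)=u(x)+f'(x)^\top v(x)$.*

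Proof. The function $\varphi$ is Lipschitzian and $\varphi(0,0)=0$, so $\psi$ has derivative zero at the origin. For $s=\sqrt{a^2+b^2}>0$ we have

$$\nabla_a\psi(a,b)=\Big(\frac as-1\Big)\varphi(a,b),\qquad \nabla_b\psi(a,b)=\Big(\frac bs-1\Big)\varphi(a,b), \tag{2.1}$$

and both expressions tend to zero with $s$. Thus $\psi$ is continuously differentiable. The assertions follow by composing $\varphi$ and $\psi$ with the maps $x\mapsto(x_i,f_i(x))$. □

## 3. Modified Levenberg-Marquardt methods and their global convergence

We begin with the first method of [4]. As in the analysis given there, the stopping tolerance is zero and we consider infinite sequences of iterates.

**Modified Levenberg-Marquardt Method (I)**

*Step 0.* Choose $x_0\in\mathbb R^n$, $\varrho>0$, $p>2$, $\beta\in(0,\frac12)$, $\alpha\in(0,1)$ and nonzero real numbers $\lambda_i^{(k)}$. Put $k=0$.

*Step 1.* Stop if $\Psi(x_k)=0$.

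*Step 2.* Take $V_k\in\partial_BH(x_k)$ and put

$$g_k=V_k^\top H(x_k),\qquad B_k=V_k^\top V_k+\operatorname{diag}(\lambda_i^{(k)}H_i(x_k)).$$

Compute $d_k$ with

$$\|B_kd_k+g_k\|\leqslant\alpha\|g_k\|. \tag{3.1}$$

Keep this direction if

$$g_k^\top d_k\leqslant-\varrho\|d_k\|^p, \tag{3.2}$$

and otherwise use the fallback direction $d_k=-g_k$.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\Psi(x_k+td_k)\leqslant\Psi(x_k)+\beta t\,g_k^\top d_k. \tag{3.3}$$

Put $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 1.

Condition (3.1) includes the variable tolerances $\alpha_k\leqslant\alpha$ of [4]. If (3.1) has no solution, we also allow the fallback direction. When $\Psi$ is continuously differentiable, $g_k=\nabla\Psi(x_k)$ by Proposition 2.1. Step 3 is then well defined, because either $d_k=0$ or $g_k^\top d_k<0$.

**Theorem 3.1** ([4, Theorem 3.1])**.** *Let $H$ be locally Lipschitzian and let $\Psi$ be continuously differentiable. Let $\{x_k\}$ be generated by Method* (I), *and suppose that for some $M$*

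$$\|\operatorname{diag}(\lambda_i^{(k)}H_i(x_k))\|\leqslant M\quad\text{for all }k. \tag{3.4}$$

*Then every accumulation point of $\{x_k\}$ is a stationary point of $\Psi$.*

Proof. Let $x_k\to x^\star$ along an infinite index set $K$, and suppose that $g=\nabla\Psi(x^\star)\neq0$. By (3.3) the whole sequence $\{\Psi(x_k)\}$ is nonincreasing, so none of its terms is smaller than $\Psi(x^\star)$.

By Proposition 2.1 and (3.4), along $K$ we have $g_k\to g$ and $\|B_k\|\leqslant c$ for some $c$. Hence, for $k\in K$, Step 2 gives

$$d_k=-g_k\qquad\text{or}\qquad\big[\,(1-\alpha)\|g_k\|\leqslant c\|d_k\|\ \text{ and }\ \varrho\|d_k\|^p\leqslant-g_k^\top d_k\,\big]. \tag{3.5}$$

The last inequality implies $\varrho\|d_k\|^{p-1}\leqslant\|g_k\|$, so $\{d_k\}_K$ is bounded and we may assume that $d_k\to d$ along $K$. The pair $(g,d)$ also satisfies the closed condition (3.5). Since $g\ne0$, it follows that $d\neq0$ and $g^\top d<0$.

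As $0<\beta<1$, the definition of the derivative yields $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\Psi(x^\star+td)<\Psi(x^\star)+\beta t\,g^\top d<\Psi(x^\star).$$

Keep this $t$ fixed. By continuity, some $k\in K$ satisfies

$$\Psi(x_k+td_k)<\Psi(x_k)+\beta t\,g_k^\top d_k<\Psi(x^\star).$$

The first inequality says that $t$ passes the test (3.3), so $t_k\geqslant t$. The second then gives

$$\Psi(x_{k+1})\leqslant\Psi(x_k)+\beta t_k\,g_k^\top d_k\leqslant\Psi(x_k)+\beta t\,g_k^\top d_k<\Psi(x^\star),$$

a contradiction. □

Remark 3.1. The proof works for all $p>1$ and $\beta\in(0,1)$. It does not require bounded level sets, a Lipschitzian gradient or definiteness of $B_k$. Since $\|H(x_k)\|\leqslant\|H(x_0)\|$, condition (3.4) holds whenever the numbers $\lambda_i^{(k)}$ are bounded.

Remark 3.2. A mean value argument needs derivatives of $\Psi$ on segments issuing from the iterates. The proof above differentiates $\Psi$ only at $x^\star$ in the direction $d$, and so it gives a local statement without any change. Let $H$ be any locally Lipschitzian map, and let Method (I) generate an infinite sequence satisfying (3.4). If $\Psi$ is differentiable at $x^\star$ and $(x_k,g_k)\to(x^\star,\nabla\Psi(x^\star))$ along a subsequence, then $\nabla\Psi(x^\star)=0$.

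For example, let each $H_i$ be a maximum of finitely many continuously differentiable functions, as in [4, Remark 3.2]. By Proposition 2.1, the local statement applies to every accumulation point at which each maximum is attained by only one function.

The second method of [4] is designed for the NCP, with $H$ given by (1.3). Its line search is motivated by the work of Jiang [9].

**Modified Levenberg-Marquardt Method (II)**

*Step 0.* Choose the data as in Method (I), now with $\beta\in(0,1)$, and choose $\sigma\in(0,1)$.

*Step 1.* Stop if $\nabla\Psi(x_k)=0$.

*Step 2.* Proceed as in Method (I), with the fallback direction $d_k=-v(x_k)$.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\Psi(x_k+td_k)\leqslant(1-\sigma t^2)\Psi(x_k). \tag{3.6}$$

Put $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 1.

Recall that $f$ is monotone if $(x-y)^\top(f(x)-f(y))\geqslant0$ for all $x,y$. The following descent property and its proof go back to Geiger and Kanzow [7].

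**Lemma 3.1.** *Let $f$ be continuously differentiable and monotone. If $\Psi(x)>0$, then $\nabla\Psi(x)^\top v(x)>0$.*

Proof. Write $u=u(x)$ and $v=v(x)$. By Proposition 2.2,

$$\nabla\Psi(x)^\top v=u^\top v+v^\top f'(x)v.$$

The last term equals $\lim_{t\downarrow0}v^\top(f(x+tv)-f(x))/t$, which is nonnegative by monotonicity. By (2.1), every product $u_iv_i$ is nonnegative. If $\varphi(a,b)\neq0$, then $a<s$ and $b<s$ in (2.1). Hence $u_iv_i>0$ whenever $H_i(x)\neq0$, and this occurs for at least one $i$. □

If Method (II) does not stop at $x_k$, then $g_k\neq0$ and $\Psi(x_k)>0$. In this case $g_k^\top d_k<0$, either by (3.1) and (3.2) or by Lemma 3.1. Thus Step 3 is well defined for monotone $f$.

**Theorem 3.2** (cf. [4, Theorem 3.3])**.** *Let $f$ be continuously differentiable and monotone. Let $\{x_k\}$ be generated by Method* (II), *and suppose that* (3.4) *holds. Then every accumulation point of $\{x_k\}$ solves* (1.2), *and in particular is a stationary point of $\Psi$.*

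Proof. Let $x_k\to x^\star$ along $K$, and suppose that $\Psi(x^\star)>0$. By (3.6), no term of $\{\Psi(x_k)\}$ is smaller than $\Psi(x^\star)$. By Lemma 3.1, $g=\nabla\Psi(x^\star)$ satisfies $g^\top v(x^\star)>0$, so $g\neq0$.

Condition (3.5) holds with $d_k=-v(x_k)$ as its first alternative. Since $v$ is continuous, we may assume as before that $d_k\to d$ along $K$, and again $g^\top d<0$. Hence some $t\in\{1,\beta,\beta^2,\dots\}$ satisfies

$$\Psi(x^\star+td)<(1-\sigma t^2)\Psi(x^\star)<\Psi(x^\star).$$

By continuity, some $k\in K$ satisfies

$$\Psi(x_k+td_k)<(1-\sigma t^2)\Psi(x_k)<\Psi(x^\star).$$

Therefore $t_k\geqslant t$ and $\Psi(x_{k+1})\leqslant(1-\sigma t^2)\Psi(x_k)<\Psi(x^\star)$, a contradiction. So $\Psi(x^\star)=0$, which means that $x^\star$ solves (1.2) and minimizes $\Psi$. □

Remark 3.3. Condition (3.4) does not appear in the statement of [4, Theorem 3.3], but the proof given there relies on it by referring back to [4, Theorem 3.1]. Example 4.1 shows that the statement fails if the condition is simply left out.

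## 4. Test examples

The examples below concern the hypotheses and are not used in the proofs. In both we take $\varrho=1$, $p=3$, $\beta=\frac1{10}$, and we solve $B_kd=-g_k$ exactly.

Example 4.1. *Condition* (3.4) *cannot be omitted from either theorem.* Consider the monotone NCP with $n=1$ and $f\equiv0$. For $x<0$ we have $H(x)=-2x$ and $\Psi'(x)=4x$. Take $x_0=-1$ and $\lambda^{(k)}=2^{k+3}$. If $x_k\in[-1,-\frac12]$, then

$$0<d_k=\frac{4|x_k|}{4+2\lambda^{(k)}|x_k|}<2^{-k-2},\qquad g_kd_k\leqslant-2d_k\leqslant-d_k^3,$$

so both methods keep this direction. Since $0<t_k\leqslant1$ and $\sum_{k\geqslant0}2^{-k-2}=\frac12$, induction shows that the iterates increase and remain in $[-1,-\frac12]$. Their limit $x^\star$ satisfies $\Psi'(x^\star)\leqslant-2$.

Example 4.2. *Smoothness of $\Psi$ cannot be omitted from Theorem* 3.1, *even if stationarity is understood in the sense of Clarke.* We adapt the familiar zigzagging of gradient steps across a kink, which is analysed for functions of the following type by Asl and Overton [1]. For $x=(y,z)^\top\in\mathbb R^2$ let

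$$H_1(x)=H_2(x)=h(x)=\max\{10+2y+z,\ 10-2y+z\},$$

so that $\Psi=h^2$. Put

$$x_k=2^{-k}\big(\tfrac43(-1)^k,\ 2\big)^\top,\qquad h_k=h(x_k)=10+\tfrac{14}3\,2^{-k},\qquad \lambda_1^{(k)}=\lambda_2^{(k)}=2-\frac{10}{h_k}.$$

Then (3.4) holds with $M=20$. We check that Method (I) generates this sequence.

With $w_k=\nabla h(x_k)=(2(-1)^k,1)^\top$ we have

$$g_k=2h_kw_k,\qquad B_k=2w_kw_k^\top+(2h_k-10)I.$$

Since $\|w_k\|^2=5$, the solution of the linear system is $d_k=-w_k$. It satisfies (3.2), because $g_k^\top d_k=-10h_k<-5^{3/2}$. For $t\geqslant2^{-k}$,

$$h(x_k+td_k)=h_k+3t-\tfrac{16}3\,2^{-k}.$$

Hence every trial step $t\geqslant2^{1-k}$ increases $\Psi$ and is rejected. The step $t=2^{-k}$ leads to $x_{k+1}$, and it is accepted because

$$h_{k+1}^2-h_k^2=-\tfrac73\,t\,(h_{k+1}+h_k)\leqslant-th_k=\beta t\,g_k^\top d_k.$$

The iterates converge to the origin. The Clarke generalized gradient of $\Psi$ there is $[-40,40]\times\{20\}$, which does not contain zero.

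## Conclusion

For a continuously differentiable merit function and bounded regularization terms, the global convergence theorem of Du and Gao follows from one convergent subsequence of directions, one directional derivative at the accumulation point, and continuity. Under the same bound, the argument applies to their second method for monotone complementarity problems. For general systems of maximum functions it gives the local statement of Remark 3.2, and Example 4.2 shows that some restriction of this kind is necessary.
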